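\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\star}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tf}{\tilde f}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\begin{document}

\title{One Norm Suffices: A Short Proof of the FedRec+ Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedRec+ is a federated recommendation method that hides ratings among pseudo items and aggregates clients with non-uniform weights. Its main theorem bounds the expected squared gradient by an optimization error plus a chi-square error floor. We give a short, self-contained proof. All errors are measured in one root-mean-square norm over clients, local steps and samples. In this norm the client drift satisfies a single linear inequality, and Cauchy--Schwarz handles its correlation with the sampling noise. The proof needs no drift recursion and no separate treatment of pseudo items. It yields the published bound, with an explicit value for the constant left unspecified there. The published condition on the server learning rate lacks a factor equal to the number of local steps. We restore this factor and show that the theorem is false without it.
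\end{abstract}

\section{Introduction}

Federated learning trains a shared model by alternating local gradient steps with averaging at a server~\cite{mcmahan}. In recommendation systems the uploaded gradients can reveal ratings, and the users' data differ widely. Wang, Wang, Leng and Tang~\cite{fedrecplus} address both problems with FedRec+, which mixes rated items with pseudo items and reweights the clients. Their Theorem~III.1 is a convergence guarantee for smooth nonconvex losses.

The argument in~\cite{fedrecplus} splits each local step into rated, pseudo, noise and drift parts, derives a recursion for the squared drift, and unrolls it. The descent estimate that turns this into the theorem is not written out. That estimate needs care, because later gradients in a round depend on earlier noise.

A proof therefore has two tasks: \emph{(1) to bound the distance that the clients travel in a round, and (2) to control the correlation between this drift and the noise.} Both take a few lines if one works with a norm and squares only at the end.

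Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove the bound of~\cite{fedrecplus} from the descent lemma and the triangle and Cauchy--Schwarz inequalities (Section~\ref{sec:analysis}). One of its four assumptions is never used.
\item We determine the constant $c$, which~\cite{fedrecplus} does not define. If $C$ is the margin in the learning-rate condition, the short proof gives $c=5C/6$ always, and $c=C$ unless one client holds more than $5/6$ of the weight. For readers who take $c$ to mean $C$, the appendix covers that last case as well.
\item We replace the printed condition $\eta\le 1/(\eta_LL)$ by the usual $\eta\le1/(\eta_LKL)$. Three examples show that the printed condition is insufficient, and that two ambiguous symbols must be read as we read them (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Related Work}

\paragraph{Weighted aggregation}
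The theorem combines two earlier results. Yang, Fang and Liu~\cite[Thm.~1]{yang} give a bound of the same form for uniform weights, under $\eta\eta_L\le1/(KL)$ and also with $c$ unspecified in the statement. The FedNova analysis~\cite[Thms.~1 and~2]{fednova} proves descent for the weighted objective and then passes to the true one through a chi-square divergence. We keep this plan. Lemma~\ref{lem:gap} and its proof are due to~\cite{fednova}.

\paragraph{Client drift}
The recursion used in~\cite{fedrecplus} comes from~\cite{scaffold,reddi}. Avoiding it by bounding the drift in terms of itself is a known idea; see~\cite{fednova}, \cite[Lemma~C.2]{fedshuffle} and~\cite[Lemma~12]{lilyu}. These are the simplest earlier arguments we know. They split the squared drift into several pieces, estimate each, sum over the steps and rearrange. Lemma~\ref{lem:drift} applies the same idea before squaring, where two terms and one linear inequality remain.

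\paragraph{Descent with errors}
We view a round as a gradient step with bias and noise, as in~\cite{biased}. There the bias is determined by the current point, so it is orthogonal to the noise. In a federated round it is not. Recent descent lemmas for local methods, such as~\cite[Lemma~C.1]{fradin} and~\cite[Lemma~4]{abc}, are suited to effective steps up to $1/(2L)$ and carry twice the noise term of ordinary SGD. We keep the cross term and so reach $1/L$. Several of the cited works allow partial participation or other local solvers, which are outside the theorem considered here.

\section{System Model and Algorithm}

This section fixes the objectives (Section~\ref{sec:setup}) and the iteration (Section~\ref{sec:alg}) to which the theorem refers.

\textbf{Notations:} There are $m$ clients, $K$ local steps and $T$ rounds, indexed by $1\le i\le m$, $0\le k<K$ and $0\le t<T$. The client and server learning rates are $\eta_L>0$ and $\eta>0$. The norm $\norm{\cdot}$ is Euclidean.

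\subsection{Problem Setup}\label{sec:setup}

Client $i$ trains on a fraction $\alpha$ of rated items and a fraction $1-\alpha$ of pseudo items. As in~\cite[Sec.~III]{fedrecplus}, its loss $F_i:\mathbb R^d\to\mathbb R$ is the mixture
\begin{equation}\label{eq:mix}
\nabla F_i=\alpha\nabla\overline F_i+(1-\alpha)\nabla\tilde F_i .
\end{equation}
The server uses weights $p_i>0$ with $\sum_ip_i=1$. As in the analysis of~\cite{fedrecplus}, these are fixed numbers, and the way they were chosen plays no role. With $w_i=1/m$, put
\begin{gather*}
f=\sum_i w_iF_i,\qquad \tf=\sum_i p_iF_i,\\
\chi^2=\sum_i\frac{(w_i-p_i)^2}{p_i},\qquad \nu^2=\sum_ip_i^2\le\max_ip_i .
\end{gather*}
The letter $f$ denotes both objectives in~\cite{fedrecplus}. We bound the gradients of both. The initial gap is that of the weighted empirical risk which~\cite{fedrecplus} sets out to minimize:
\[
f_0-f_*:=\tf(x_0)-\inf\tf .
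\]

\subsection{Local Updates and Aggregation}\label{sec:alg}

In round $t$, each client starts from $x^i_{t,0}=x_t$, and
\begin{align*}
x^i_{t,k+1}&=x^i_{t,k}-\eta_L\bigl(\nabla F_i(x^i_{t,k})+\zeta^i_{t,k}\bigr),\\
x_{t+1}&=x_t+\eta\sum_ip_i\,(x^i_{t,K}-x_t).
\end{align*}
Here $\zeta^i_{t,k}$ is the error of a gradient computed from a fresh local sample.

\section{Theoretical analysis}\label{sec:analysis}

We take the assumptions of~\cite{fedrecplus}, spelling out what fresh sampling means.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Sampling noise]\label{as:noise}
Given all samples drawn before step $(t,k)$, the errors $\zeta^1_{t,k},\dots,\zeta^m_{t,k}$ are independent, with mean zero and second moment at most $\sigma_L^2$.
\end{assumption}

\begin{assumption}[Dissimilarity]\label{as:diss}
For every $x$,
\[
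\sum_ip_i\norm{\nabla F_i(x)}^2\le(A^2+1)\norm{\nabla\tf(x)}^2+\sigma_G^2 .
\]
\end{assumption}

Assumption~\ref{as:diss} is imposed in~\cite{fedrecplus} for all weights; we need it only for $p$. A fourth assumption there bounds $\E\norm{\nabla\overline F_i-\nabla\tilde F_i}^2$ by $\rho^2$ at the iterates. We do not need it, so $\rho$ below may be any number, including $0$. Write
\[
\eopt=\frac1T\sum_{t<T}\E\norm{\nabla\tf(x_t)}^2 .
\]

\begin{theorem}[Convergence rate]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:diss} hold, and suppose that $\eta_L\le1/(8LK)$, $\eta\le1/(\eta_LKL)$ and
\begin{equation}\label{eq:C}
0<C\le\tfrac12-10L^2K^2\eta_L^2(A^2+1).
\end{equation}
Put $c=C$ if $\nu^2\le5/6$, and $c=5C/6$ otherwise. Then
\begin{equation}\label{eq:opt}
\eopt\le\frac{f_0-f_*}{c\eta\eta_LKT}+\Phi
\end{equation}
and
\begin{multline}\label{eq:main}
\min_{t<T}\E\norm{\nabla f(x_t)}^2\\
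\le2(\chi^2A^2+1)\Bigl(\frac{f_0-f_*}{c\eta\eta_LKT}+\Phi\Bigr)+2\chi^2\sigma_G^2,
\end{multline}
where
\begin{align*}
\Phi=\frac1c\Bigl[&\frac{5\eta_L^2KL^2}{2}\bigl(\sigma_L^2+6K\sigma_G^2+6K(1-\alpha)^2\rho^2\bigr)\\
&+\frac{\eta\eta_LL}{2}\bigl(\sigma_L^2+(1-\alpha)^2\rho^2\bigr)\\
&+20L^2K^2(A^2+1)\eta_L^2\chi^2\sigma_G^2\Bigr].
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\eta_L=1/(\sqrt T KL)$ and $\eta=\sqrt{Km}$, with $T\ge\max\{64,Km,40(A^2+1)\}$. Under Assumptions~\ref{as:smooth}--\ref{as:diss},
\[
\eopt\le\frac{4L(f_0-f_*)+\frac{12}5m\nu^2\sigma_L^2}{\sqrt{mKT}}
+\frac{10\sigma_L^2+40K\sigma_G^2}{KT},
\]
and $\min_{t<T}\E\norm{\nabla f(x_t)}^2\le2(\chi^2A^2+1)\eopt+2\chi^2\sigma_G^2$.
\end{corollary}

\begin{remark}[Comparison with the published statement]
The bound~\eqref{eq:main} and the quantity $\Phi$ are those of~\cite{fedrecplus}. Our conditions on $\eta_L$ are weaker: \cite{fedrecplus} also requires $\eta_L<C$, and multiplies the last term of~\eqref{eq:C} by a factor that is at least $1$. The only strengthened condition is the one on $\eta$. Independence across clients serves only to gain the factor $\nu^2$. Without it the proof runs with $\nu=1$.
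\end{remark}

\emph{Plan of the proof:} Lemma~\ref{lem:gap} reduces~\eqref{eq:main} to~\eqref{eq:opt}, and Lemma~\ref{lem:drift} bounds the drift. One application of the descent lemma then gives~\eqref{eq:opt}.

\begin{lemma}[Change of weights~\cite{fednova}]\label{lem:gap}
At every point,
\[
\norm{\nabla f}^2\le2(\chi^2A^2+1)\norm{\nabla\tf}^2+2\chi^2\sigma_G^2 .
\]
\end{lemma}

\begin{proof}
We have $\nabla f-\nabla\tf=\sum_i(w_i-p_i)(\nabla F_i-\nabla\tf)$. By Cauchy--Schwarz and Assumption~\ref{as:diss}, its squared norm is at most
\[
\chi^2\sum_ip_i\norm{\nabla F_i-\nabla\tf}^2\le\chi^2\bigl(A^2\norm{\nabla\tf}^2+\sigma_G^2\bigr).
\]
Now use $\norm{u+v}^2\le2\norm u^2+2\norm v^2$.
\end{proof}

Fix a round, drop its index, and write $x=x_t$. For random vectors $z_k^i$ define
\[
\rms{z}^2=\frac1K\sum_{k<K}\sum_ip_i\,\E\norm{z^i_k}^2 .
\]
This is the $L^2$ norm when the client and the step are also drawn at random. If $z$ does not depend on $(i,k)$, then $\rms z^2=\E\norm z^2$. All such norms below are finite, since Lipschitz gradients keep the iterates square integrable. Put
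\begin{gather*}
a=\eta_LKL\le\tfrac18,\qquad \gamma=\eta\eta_LK,\qquad \lambda=\gamma L\le1,\\
s=\sigma_L/\sqrt K,\qquad G=\rms{\nabla F_i(x)},\\
\delta=L\rms{x^i_k-x},\qquad R=a^2(20G^2+5s^2).
\end{gather*}

\begin{lemma}[Drift]\label{lem:drift}
$\delta\le\frac45a(G+s)\le\frac25\sqrt R$.
\end{lemma}

\begin{proof}
The local updates give
\[
L(x-x^i_k)=a\Bigl(\frac1K\sum_{j<k}\nabla F_i(x^i_j)+\frac1K\sum_{j<k}\zeta^i_j\Bigr),
\]
and smoothness gives $\rms{\nabla F_i(x^i_k)}\le G+\delta$. For fixed $k$, the two terms in parentheses have mean squares at most $\frac kK(G+\delta)^2$ and $\frac kKs^2$, by Cauchy--Schwarz and by orthogonality of the errors respectively. Since $k/K$ averages to less than $1/2$, the triangle inequality yields
\[
\sqrt2\,\delta\le a\,(G+\delta+s).
\]
Finally, $\sqrt2-a\ge\frac54$ and $4(G+s)^2\le20G^2+5s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
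The server step is $x_{t+1}=x-\gamma(h+b+n)$, where $h=\nabla\tf(x)$ and
\begin{align*}
b&=\frac1K\sum_{k,i}p_i\bigl(\nabla F_i(x^i_k)-\nabla F_i(x)\bigr),\\
n&=\frac1K\sum_{k,i}p_i\,\zeta^i_k .
\end{align*}
Jensen's inequality and Lemma~\ref{lem:drift} give $\rms b^2\le\delta^2\le R/6$. Assumption~\ref{as:noise} gives $\rms n\le\nu s$ and $\E\ip hn=0$. Let
\[
D=\frac2\gamma\,\E\bigl[\tf(x_{t+1})-\tf(x)\bigr].
\]
By the descent lemma, $\tf(x+z)\le\tf(x)+\ip hz+\frac L2\norm z^2$ for all $z$. Hence
\begin{align}
D&\le-2\E\ip h{h+b}+\lambda\rms{h+b+n}^2\notag\\
&=-\rms h^2-(1-\lambda)\rms{h+b}^2\notag\\
&\qquad+\rms b^2+2\lambda\E\ip bn+\lambda\rms n^2.\label{eq:descent}
\end{align}
Since $\lambda\le1$ and $2\ip bn\le5\norm b^2+\frac15\norm n^2$,
\begin{equation}\label{eq:round}
D\le-\rms h^2+R+\tfrac65\nu^2\lambda s^2 .
\end{equation}
Insert $G^2\le(A^2+1)\rms h^2+\sigma_G^2$ into $R$. By~\eqref{eq:C}, the coefficient of $\rms h^2$ becomes at most $-2C$. Averaging over the rounds telescopes the left side and gives
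\begin{multline}\label{eq:sharp}
C\,\eopt\le\frac{f_0-f_*}{\eta\eta_LKT}+\frac{5\eta_L^2KL^2}{2}(\sigma_L^2+4K\sigma_G^2)\\
+\frac65\nu^2\cdot\frac{\eta\eta_LL}{2}\sigma_L^2 .
\end{multline}
This implies~\eqref{eq:opt} term by term, and Lemma~\ref{lem:gap} gives~\eqref{eq:main}. For the corollary, substitute its learning rates and $C=1/4$ into~\eqref{eq:sharp}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

The examples below justify the form in which we stated the theorem. Each uses exact gradients, so $\sigma_L$ may be arbitrarily small. Each satisfies the learning-rate conditions printed in~\cite{fedrecplus} with $C=1/4$ once $T$ is large, and each works for every fixed $c>0$.

\paragraph{The printed condition on $\eta$ is insufficient}
Take $m=1$, $F_1(x)=x^2/2$, $x_0=1$, $K=3$, $\eta_L=1/100$ and $\eta=100$. Then $L=1$, $\eta=1/(\eta_LL)$, and we may take $A=\sigma_G=\chi=\rho=0$. The iteration is
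\[
x_{t+1}=\bigl(1-100(1-0.99^3)\bigr)x_t=-1.9701\,x_t .
\]
The left side of~\eqref{eq:main} equals $1$. The right side is less than $1$ for small $\sigma_L$ and large $T$.

\paragraph{The gap cannot be that of the uniform objective}
On $\mathbb R^2$, take $p=(\frac34,\frac14)$ and
\[
F_1(y,z)=z-\sin y,\qquad F_2(y,z)=3\sin y-z .
\]
Then $f=\sin y$, $\tf=z/2$, $L=3$ and $\chi^2=1/3$. With weights $(u,1-u)$, the mean gradient is $((3-4u)\cos y,\,2u-1)$. Its squared norm is at least $\frac15\cos^2y$, because $(3-4u)+2(2u-1)=1$. Since $\norm{\nabla F_i}^2\le9\cos^2y+1$, Assumption~\ref{as:diss} holds for all weights with $A^2=44$ and $\sigma_G=1$.

Start at the origin with $K=\eta=1$ and $\eta_L=1/\sqrt T$. The coordinate $y$ never moves, so $\norm{\nabla f(x_t)}=1$ for every $t$. If $f_0-f_*$ meant $f(x_0)-\min f=1$, the right side of~\eqref{eq:main} would tend to $2/3$.

\paragraph{The loss must include the pseudo items}
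Take one client with $\overline F_1(x)=x^2/2$ and $\nabla\tilde F_1(x)=x+\rho$, and let $\beta=(1-\alpha)\rho>0$. The iteration started at $x_0=-\beta$ never moves. If $f$ meant $\overline F_1$ instead of the mixture~\eqref{eq:mix}, the left side of~\eqref{eq:main} would equal $\beta^2$. With $\eta=1$ and $\eta_L=1/\sqrt T$, the right side would tend to $0$. This is the familiar error floor of biased SGD~\cite{biased}.

\begin{remark}[Pseudo items as a bias]
Our proof also covers this last reading, once the unavoidable floor is added. Let $F_i$ be the true loss, and let each local gradient carry an extra bias of mean square at most $\beta^2$. Lemma~\ref{lem:drift} becomes $\delta\le\frac45a(G+\beta+s)$. Including the bias in $b$ gives $\rms b\le\frac25\sqrt R+\frac{11}{10}\beta$, so $6\rms b^2\le R+200\beta^2$ by Cauchy--Schwarz. Theorem~\ref{thm:main} therefore holds with $100(1-\alpha)^2\rho^2/c$ added to $\Phi$.
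\end{remark}

\section{Conclusion and future works}

With the server learning rate corrected, the FedRec+ theorem follows from one linear inequality for the drift, one descent step and a change of weights. The proof also shows that the $\rho$ and $\chi$ terms of $\Phi$ can be dropped, and that the sampling term scales with $\sum_ip_i^2$. Like the original analysis, it treats the aggregation weights as fixed. Weights that are re-estimated in each round change the objective $\tf$ over time and call for a different argument.

\appendices
\section{The value $c=C$ with a dominant client}

Nothing above depends on this appendix. It removes the factor $5/6$ when $\nu^2>5/6$, by keeping the slack in the descent lemma. The convexity of this slack is standard (see, e.g.,~\cite{bbt}). Taking tangents at the local iterates is in the spirit of the perturbed strong convexity lemma of~\cite{scaffold}.

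\begin{proposition}
Theorem~\ref{thm:main} holds with $c=C$ for all weights $p$.
\end{proposition}

\begin{proof}
It suffices to prove~\eqref{eq:round} with $1$ in place of $\frac65\nu^2$. Dividing the losses and the errors by $L$ and multiplying $\eta_L$ by $L$, we may assume that $L=1$ and $\gamma=\lambda$. The slack
\[
q(z)=\tf(x)+\ip hz+\tfrac12\norm z^2-\tf(x+z)
\]
is nonnegative and convex, its gradient is $2$-Lipschitz, and $q(0)=0$. Put
\begin{gather*}
y_k=\sum_ip_i(x^i_k-x),\qquad v_k=\nabla q(y_k),\\
Y=\rms{y_k},\qquad W=\rms{x^i_k-x-y_k}.
\end{gather*}
Then $\norm{v_k-y_k}\le\norm{y_k}$ and $Y^2+W^2=\delta^2$. A bar will denote the average over $k$. We have $b+\bar v=\bar y+r$, where
\[
r=\frac1K\sum_{k,i}p_i\bigl(\nabla F_i(x^i_k)-\nabla F_i(x+y_k)\bigr).
\]
Jensen's inequality gives $\rms r\le W$. Moreover,
\[
\sum_ip_i\norm{x_k^i-x-y_k}\le\sum_{i\ne j}p_ip_j\norm{x^i_k-x^j_k}
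\]
and $\sum_{i\ne j}p_ip_j=1-\nu^2$, so Cauchy--Schwarz gives $\rms r^2\le2(1-\nu^2)W^2$.

Convexity and $0=q(0)\le q(y_k)-\ip{v_k}{y_k}+\norm{y_k}^2$ give
\[
q(z)\ge\lambda q(z)\ge\lambda\bigl(\ip{v_k}z-\norm{y_k}^2\bigr).
\]
Take $z=-\lambda(h+b+n)$ and average over $k$. The two sides of~\eqref{eq:descent} differ by exactly $\frac2\lambda\E q(z)$, so
\begin{equation}\label{eq:three}
D\le-\rms h^2+2Y^2+S_1+\lambda(S_2+S_3),
\end{equation}
where
\begin{gather*}
S_1=\rms b^2+2\lambda\E\ip{\bar v}b,\qquad S_2=\rms n^2+2\E\ip rn,\\
S_3=2\E\bigl[\ip{\bar v}h+\ip{\bar y}n\bigr].
\end{gather*}

For the first term,
\[
S_1\le(1-\lambda)\rms b^2+\lambda\rms{\bar y+r}^2\le2\delta^2 .
\]

For the second, let $\varepsilon=s^2-\rms n^2\ge(1-\nu^2)s^2$. Then
\[
S_2\le s^2-\varepsilon+2\sqrt{2\varepsilon}\,W\le s^2-\tfrac14\varepsilon+\tfrac83W^2 .
\]

For the third, note that $y_0=v_0=0$. Fix $k\ge1$ and put $\theta=k/K$. Let $b_k$ and $n_k$ be the parts of the sums defining $b$ and $n$ that come from the steps before $k$. Then $y_k=-a(\theta h+b_k+n_k)$. By Cauchy--Schwarz and orthogonality of the errors,
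\[
\E\norm{b_k}^2\le\theta\delta^2,\qquad\theta s^2-\varepsilon\le\E\norm{n_k}^2\le\theta s^2 ,
\]
where the lower bound uses $\E\norm{n-n_k}^2\le(1-\theta)s^2$. Assumption~\ref{as:noise} also gives $\E\ip{y_k}n=-a\E\ip{b_k+n_k}{n_k}$, while
\begin{align*}
2\ip{v_k}h&\le2\ip{y_k}h+2\norm{y_k}\norm h\\
&\le\frac{\norm{y_k+a\theta h}^2}{a\theta}=\frac a\theta\norm{b_k+n_k}^2 .
\end{align*}
Hence $2\E[\ip{v_k}h+\ip{y_k}n]$ is at most
\begin{multline*}
a\,\E\Bigl[\tfrac1\theta\norm{b_k}^2+2\bigl(\tfrac1\theta-1\bigr)\ip{b_k}{n_k}+\bigl(\tfrac1\theta-2\bigr)\norm{n_k}^2\Bigr]\\
\le a\bigl[\delta^2+2(1-\theta)\delta s+(1-2\theta)s^2+2\varepsilon\bigr].
\end{multline*}
Since $\sum_{k=1}^{K-1}k/K=(K-1)/2$ and $a\le\frac18$,
\[
S_3\le\tfrac18\delta^2+a\delta s+\tfrac14\varepsilon .
\]

The terms in $\varepsilon$ cancel in~\eqref{eq:three}, which leaves
\[
D\le-\rms h^2+\lambda s^2+5\delta^2+a\delta s .
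\]
By Lemma~\ref{lem:drift} and $as\le\frac12\sqrt R$, the last two terms total at most $\frac45R+\frac15R=R$.
\end{proof}

\end{document}
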